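# How close can clusters of categorical time series be? Minimax separation for the spectral envelope and the cost of feature selection

Claude

*Autonomous unpublished manuscript*

Existing guarantees for clustering categorical time series of length $T$ by the spectral envelope and optimal scalings assume a squared distance of order $T$ between clusters. This article determines how small the envelope part of that distance can be. The setting is two clusters of stationary series on $S\ge3$ categories, with uniform bounds on dependence and on the derivative of the spectrum, and with no eigengap assumed. Let the scalings of the first $m$ categories be retained, and put $q=\min(S-1,S-m)$. When the retained features are known, the minimax separation has exact order $T^{(q-1)/(3q-1)}$. Discarding scalings therefore has a polynomial cost, even if they are identical in the two clusters. When the retained features must be learned from $N$ series, in clusters of comparable size whose members need share only those features, the order is $T^{(q-1)/(3q-1)}+T^{1/3}N^{-2/(3q)}$, up to a factor $\log^4T$ in the second term. Smoother spectra are also covered.

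AMS 2000 subject classifications: Primary 62M15, 62H30; secondary 62C20.
Keywords and phrases: Categorical time series, Feature selection, Minimax separation, Optimal scaling, Spectral envelope.

## 1. INTRODUCTION

Sleep records and DNA sequences take values in unordered categories, and their cycles are often what a study sets out to compare. The spectral envelope [13] gives, at each frequency, the largest normalized power that a numerical coding of the categories can have. The optimal scaling is a coding that attains it. Bruce [4] defines a cluster as a group of series sharing both features, and adapts the method of [16] to discard features that do not separate the clusters.

For example, the sleep records in [4] have six stages, so five scaling curves accompany each envelope. An analyst who finds that two groups differ only in their envelopes would be inclined to drop all five. Two questions follow. How close can the envelopes be before no method separates the groups? Is anything lost by dropping curves on which the groups agree?

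The available theory does not address either question. The misclassification bounds of [4], and those of [11] for supervised classification, assume a squared distance of at least $CT$ between known group features. Neither paper gives a lower bound. Recent work on edit distances proves consistency for mixtures of Markov chains [8]. In the model of [4], by contrast, a cluster fixes just one eigenvalue and one eigenvector of a matrix at each frequency. The rest of the law may vary from one member to the next.

This article answers both questions in the minimax sense, for two clusters, under uniform mixing and smoothness bounds and without an eigengap. If all features are known, an envelope separation of constant order is enough. If scalings are dropped, the required separation grows like a power of $T$ that depends on how many were dropped. The additional cost of learning the features from unlabeled series is found up to a logarithmic factor.

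The reason is algebraic. The retained coordinates confine the optimal scaling to a subspace of dimension $q$. The envelope is then a root of a $q\times q$ determinant, which can be estimated without bias from independent rows. Conversely, changing the constant term of a polynomial of degree $q$ moves its largest root but preserves every symmetric polynomial of the roots of degree less than $q$.

Several ingredients come from earlier work. The fact about roots is classical [3]. Moment matching and unbiased polynomial estimation were used for $L_r$ norms in white noise by [10] and developed further in [6]. The exponent in Theorem 1 has the same form as theirs for even $r$, with $q$ in place of $r$. Here the norm is always $L_2$, and it is the number of categories that sets the exponent. The lower bound in Theorem 2 uses priors from positivity testing [7, 2]. The passage to circulant covariances follows [5], clipping a Gaussian process goes back to [15], and building an estimator from pairwise tests is the approach of Le Cam and Birgé [1].

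Section 2 defines the features and estimators. Section 3 states the two theorems and the procedures that attain their upper bounds. Section 4 evaluates the rates for six sleep stages, and Section 5 lists limitations. Proofs are in the Appendix.

## 2. FREQUENCY DOMAIN FEATURES

### 2.1 Spectral envelope and optimal scalings

Let $X_t$ be stationary with values in $\{c_1,\dots,c_S\}$, where $S\ge3$, and put $p=S-1$. Let $Y_t\in\{0,1\}^p$ hold the indicators of the first $p$ categories. Write
$$V=\operatorname{Var}(Y_t),\qquad f(\omega)=\sum_{u\in\mathbb Z}\operatorname{Cov}(Y_t,Y_{t+u})e^{-2\pi i\omega u},\qquad h=V^{-1/2}(\operatorname{Re}f)V^{-1/2}.$$
Throughout, $\|\cdot\|$ is the norm of $L_2[0,1]$, and $|\cdot|$ is the operator norm when applied to a matrix.

**Definition 1.** The spectral envelope $\lambda(\omega)$ is the top eigenvalue of $h(\omega)$. The optimal scaling $\gamma(\omega)$ is a corresponding unit eigenvector whose first nonzero entry is positive. Where the top eigenvalue is repeated, any measurable choice is allowed.

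This follows Definition 2 of [4]. Since $\int_0^1h=I$, every envelope has $\|\lambda\|\ge1$.

### 2.2 Retained features

Fix $m\in\{0,\dots,p\}$, and number the categories so that those whose scalings are retained come first.

**Definition 2.** The *profile* of a series is $F=(\lambda,\gamma_1,\dots,\gamma_m)$, identified up to null sets of frequencies.

Put $q=\min(S-1,S-m)$. A profile determines a $p\times q$ matrix $U_F(\omega)$ with orthonormal columns whose range contains $\gamma(\omega)$. For $m=0$, take $U_F=I$. For $m\ge1$, take as columns the normalization of $(\gamma_1,\dots,\gamma_m,0,\dots,0)'$ and the coordinate vectors $e_{m+1},\dots,e_p$. If the first of these vectors vanishes, use $e_1$ in its place.

### 2.3 Estimation

From $X_1,\dots,X_T$, cut $4q-1$ stretches of length $\ell=\lfloor T/(8q)\rfloor$, separated by gaps of length $\ell$. Let $\hat V$ be the empirical covariance of $Y_t$ on the first stretch, with eigenvalues below $1/L$ raised to $1/L$. The constant $L$ is specified in Section 3.1.

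Group the other stretches into pairs $r=1,\dots,2q-1$. For pair $r$, let $\tilde Y_1,\dots,\tilde Y_\ell$ be the difference of its two indicator sequences, divided by $\sqrt2$. For $u\ge0$, set
$$\hat\Gamma_r(u)=\hat\Gamma_r(-u)'=(\ell-u)^{-1}\sum_{t\le\ell-u}\tilde Y_t\tilde Y_{t+u}'.$$
Given an integer $n\le\ell/4$, define
$$\hat f_r(\omega)=\sum_{|u|<2n}\min\Big(1,2-\frac{|u|}n\Big)\hat\Gamma_r(u)\cos(2\pi u\omega),\qquad \hat h_r=\hat V^{-1/2}\hat f_r\hat V^{-1/2}.$$
The noise level of these estimators is $\sigma=\sqrt{n/T}$.

## 3. MINIMAX SEPARATION FOR FEATURE-BASED CLUSTERING

The following example shows how scalings common to both clusters can matter.

**Example 1. Two clusters with common scalings.** Let $S=3$. On each of many narrow bands, let $h-I$ have fixed eigenvectors. Let its eigenvalues be a small multiple of $(0,-1)$ in the first cluster, and the same multiple of $(y,-1-y)$ in the second, where $y>0$. In each band a coin toss decides which eigenvector receives the larger eigenvalue, and both clusters use the same tosses. The clusters then have different envelopes and equal scalings. A rule that knows the scalings can add up the difference across bands. To a rule that does not, the expected spectral matrices are equal, and the first usable signal is quadratic.

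### 3.1 Assumptions and a measure of separation

Fix an integer $\alpha\ge1$ and a constant $L$. Let $\mathcal P$ be the class of laws satisfying the following conditions.

**Assumption 1** (Mixing). *The series is strictly stationary. The joint cumulants of $Y_t$ of each order are absolutely summable, and the sums of order four are at most $L$. The $\beta$-mixing coefficients satisfy $\beta(u)\le Lu^{-1/2}$.*

**Assumption 2** (Smoothness). *The entries of $f$ have continuous derivatives of orders $1,\dots,\alpha$ bounded by $L$, and $V\succeq L^{-1}I$.*

For $\alpha=1$, these are uniform versions of Assumptions 1 and 2 of [4], with the condition on $\beta$ added. The upper bounds below hold for every $L$. The lower bounds require $L$ to exceed a constant depending on $S$ and $\alpha$, which is assumed from now on.

The separation of two profiles is
$$D=T\left\|\frac{\lambda^{(1)}}{\|\lambda^{(1)}\|}-\frac{\lambda^{(2)}}{\|\lambda^{(2)}\|}\right\|^2 .$$
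This is the integral form of the envelope term in Assumption 3 of [4]. Because envelopes are Lipschitz, the square roots of the two versions agree up to constant factors and an additive $O(T^{-1/2})$. Projection onto the unit ball is a contraction, so
$$D\le T\|\lambda^{(1)}-\lambda^{(2)}\|^2. \tag{1}$$

The scaling term of that assumption is omitted because it supports no uniform guarantee. In the construction of Lemma 3, shrinking $h-I$ leaves the scalings unchanged while the law of $X_1,\dots,X_T$ tends to the uniform law.

The results are expressed through two rates,
$$\psi_T=T^{\frac{q-1}{2q\alpha+q-1}},\qquad \psi_{N,T}=T\,\big(N^{1/q}T\big)^{-\frac{2\alpha}{2\alpha+1}} .$$

### 3.2 Clustering with known features

As in Theorem 1 and Corollary 1 of [4], suppose first that the cluster features are known. A *rule* is given the two profiles and assigns one observed series to a cluster. The weighted distance of [4], with zero weight on the discarded scalings, gives one such rule.

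**Theorem 1.** *Fix $S\ge3$, $m$, $\alpha$, $L$ and $\varepsilon\in(0,1)$. There are $c,C>0$ such that the following hold for all large $T$.*

*(a) For any two profiles of laws in $\mathcal P$ with $D\ge C\psi_T$, some rule has error probability at most $\varepsilon$ under every law in $\mathcal P$ having either profile.*

*(b) There are two profiles with $D\ge c\psi_T$ for which every rule $\hat g$ satisfies*
$$P_1(\hat g=2)+P_2(\hat g=1)\ge1-\varepsilon$$
*for some $P_1,P_2\in\mathcal P$ that have these profiles and identical optimal scalings.*

For $m=p$, the rate is $\psi_T=1$. For $m<p$, it tends to infinity. The pairs in (b) then defeat every rule, yet they are classified with vanishing error once their common scalings are restored.

The rule in (a) is based on a determinant score. Let $\kappa=2^{-q-1}$, and for a $q\times q$ matrix $G$ put
$$Q_\delta(G)=\det G-\kappa\det(G+\delta I).$$
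Consider $\xi=(z,\delta,U)$, where $z\in\mathbb R$, $\delta\ge0$, and $U$ is $p\times q$ with orthonormal columns. At a given frequency, let $\hat G$ be the matrix whose $r$th row is the $r$th row of $zI-U'\hat h_rU$, for $r\le q$. Let $\hat s_j$ be the $j$th largest singular value of $zI-U'\hat h_{q+j}U$, and put
$$\hat\Pi=\prod_{j=1}^{q-1}(\hat s_j+\delta+\sigma).$$

Set $\rho=Mn^{-\alpha}$, where $M\ge1$ is a large constant. For profiles $F,\tilde F$ with $\|\lambda-\tilde\lambda\|\ge\rho$, define at each frequency
$$\Delta=(\tilde\lambda-\lambda)\,\mathbf 1\{|\tilde\lambda-\lambda|\ge\rho/2\},\qquad \delta=|\Delta|,\qquad z=\max(\lambda,\tilde\lambda)+\kappa\delta/4. \tag{2}$$
Take $U=U_F$ where $\lambda\ge\tilde\lambda$, and $U=U_{\tilde F}$ elsewhere. The score is
$$W(F,\tilde F)=\frac1{\|\Delta\|}\int_0^1\Delta\,\frac{Q_\delta(\hat G)}{\hat\Pi}\,d\omega .$$
It satisfies $W(\tilde F,F)=-W(F,\tilde F)$. The rule chooses the first cluster when $W(F^{(1)},F^{(2)})>0$.

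### 3.3 Clustering with unknown features

A *population* consists of $N\ge3$ independent series with laws in $\mathcal P$ and unknown labels $g_i\in\{1,2\}$. Each label occurs at least $N/5$ times, and series $i$ has the unknown profile $F^{(g_i)}$. For $m=p$, clusters are defined as in [4]. For $m<p$, the remaining scalings may vary within a cluster. The loss $\operatorname{err}(\hat g,g)$ is the fraction of wrong labels, minimized over the two ways of naming the clusters.

**Theorem 2.** *Fix $S\ge3$, $m$, $\alpha$, $L$ and $\varepsilon\in(0,1)$. There are $c,C>0$ such that the following hold for all large $T$, uniformly in $N\ge3$.*

*(a) Algorithm 1, with suitable inputs, has $\mathrm E\operatorname{err}(\hat g,g)\le\varepsilon$ for every population with $D\ge C(\psi_T+\psi_{N,T})$.*

*(b) Every procedure has $\mathrm E\operatorname{err}(\hat g,g)\ge1/25$ for some population with $D\ge c(\psi_T+\psi_{N,T}/\log^4T)$.*

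The quantity $\psi_{N,T}/T$ is the usual squared rate for estimating a smooth curve from $N^{1/q}T$ observations. In this sense, $N$ series are worth only $N^{1/q}$.

> **Algorithm 1: Clustering by pooled determinant scores**
>
> **Input:** $n$, $M$, and a tolerance $\epsilon_0\le1/15$.
>
> 1. Let $W_i$ be the score computed from series $i$. Profiles below range over those of laws in $\mathcal P$.
> 2. Say that a set $\mathcal A$ of series *supports* $F$ if $\sum_{i\in\mathcal B}W_i(F,\tilde F)>0$ whenever $\mathcal B\subseteq\mathcal A$, $|\mathcal B|\ge\epsilon_0N$ and $\|\lambda-\tilde\lambda\|\ge\rho$.
> 3. Find disjoint sets $\mathcal A_1,\mathcal A_2$ that together contain at least $(1-\epsilon_0)N$ series, and each of which supports some profile.
>
> **Return** label 1 on $\mathcal A_1$ and label 2 elsewhere. If no such sets exist, return any labels.

### 3.4 The role of eigenvalue gaps

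Neither theorem assumes a gap below the top eigenvalue. In the lower bounds that eigenvalue is simple except at finitely many frequencies, but the gap shrinks as $T$ grows. The lower bounds therefore make no claim about classes with a fixed gap.

The lemmas in [4] assume distinct eigenvalues, but ties already occur in the first two clusters of its Example 1. Those laws are invariant under permutations of three categories, so $h=h_1I+h_2\mathbf 1\mathbf 1'$. Since $\int_0^1 h_2=0$, there is a band on which $h_2\le0$, and there the top eigenvalue is repeated. The upper bounds above cover such laws.

## 4. RATES FOR SLEEP STAGE TIME SERIES

Table 1 evaluates the results for $S=6$ and $\alpha=1$. The last column gives the number of series beyond which $\psi_{N,T}\le\psi_T$, so that not knowing the profiles costs only a constant factor. These are worst-case orders and are not estimates for any particular data set.

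*Table 1. Separation rates for six categories.*

| Scalings retained | $q$ | $\psi_T$ | $\psi_{N,T}$ | Sufficient $N$ |
|---|---|---|---|---|
| 5 | 1 | $1$ | $T^{1/3}N^{-2/3}$ | $T^{1/2}$ |
| 4 | 2 | $T^{1/5}$ | $T^{1/3}N^{-1/3}$ | $T^{2/5}$ |
| 3 | 3 | $T^{1/4}$ | $T^{1/3}N^{-2/9}$ | $T^{3/8}$ |
| 2 | 4 | $T^{3/11}$ | $T^{1/3}N^{-1/6}$ | $T^{4/11}$ |
| 1 or 0 | 5 | $T^{2/7}$ | $T^{1/3}N^{-2/15}$ | $T^{5/14}$ |

## 5. CONCLUSION

For two clusters of comparable size under Assumptions 1 and 2, an envelope separation of order $T$ can always be relaxed to order $T^{1/3}$. How much further it can be relaxed depends on the number of series and on the number of scalings retained. A feature on which the clusters agree can still be valuable, because it shows where to look for the features on which they differ.

Some questions remain open. The bounds in Theorem 2 differ by up to a factor $\log^4T$ when the second term dominates. Algorithm 1 is an exhaustive search, and no efficient version is established here. Both procedures use $\alpha$ and $L$, and adaptation to these has not been studied.

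## APPENDIX A. PROOFS

### A.1 Preliminaries

Constants $c,C$ depend only on $S,\alpha,L$. In Lemmas 3–5 they do not depend on $L$. Put
$$n_0=T^{q/(2q\alpha+q-1)},\qquad n_1=(N^{1/q}T)^{1/(2\alpha+1)},$$
so that $\psi_T=Tn_0^{-2\alpha}$ and $\psi_{N,T}=Tn_1^{-2\alpha}$. Every $n$ used below satisfies
$$T^{1/(2\alpha+1)}\le n\le4n_0\le4T^{1/(2\alpha)}. \tag{3}$$
In particular, $cT^{-1/2}\le n^{-\alpha}\le\sigma$. Put $\mu=n^{-q\alpha}\sigma^{1-q}$. Substitution gives
$$\mu\ge cT^{-1/2},\qquad\text{and}\qquad \mu\ge c\sigma N^{-1/2}\ \text{ if } n\le2n_1. \tag{4}$$

The joint law of the stretches of a series is within $(4q-2)\beta(\ell)$ of the product of their laws in total variation. Each series can therefore be coupled to an *ideal version* with independent stretches, the coupling failing with probability at most $CT^{-1/2}$. Lemmas 1 and 2 concern the ideal version. Write $\bar h=\mathrm E(\hat h_r\mid\hat V)$ and $\mathcal E_r=\hat h_r-\bar h$. Given $\hat V$, the $\mathcal E_r$ are independent and centered.

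**Lemma 1.** *For every $\omega$ and every nonrandom square-integrable matrix function $B$,*
$$\mathrm E\big(|\mathcal E_r(\omega)|^2\mid\hat V\big)\le C\sigma^2,\qquad \mathrm E\Big[\Big(\int\operatorname{tr}B\mathcal E_r\Big)^2\Bigm|\hat V\Big]\le\frac CT\int|B|^2 .$$
*Moreover, $\mathrm E\sup_\omega|\bar h-h|\le Cn^{-\alpha}$.*

*Proof.* The sequence $\tilde Y_t$ is centered, has the autocovariances of $Y_t$, and has half its fourth cumulants. By Assumption 2, Parseval and Cauchy–Schwarz, the autocovariances have absolute sum at most $C$. Hence
$$\sum_{t_3,t_4}\big|\operatorname{Cov}(\tilde Y_{t_1,i}\tilde Y_{t_2,j},\tilde Y_{t_3,i}\tilde Y_{t_4,j})\big|\le C.$$
It follows that any form $\sum b_{t_1t_2}\tilde Y_{t_1,i}\tilde Y_{t_2,j}$ has variance at most $C\sum b_{t_1t_2}^2$. An entry of $\hat f_r(\omega)$ is such a form with $\sum b^2\le Cn/T$. By Bessel's inequality, its integral against a function $\varphi$ is such a form with $\sum b^2\le C\|\varphi\|^2/T$. Since $|\hat V^{-1}|\le L$, the first two claims follow.

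The mean of $\hat f_r$ is the de la Vallée Poussin mean of $\operatorname{Re}f$, whose uniform error is at most $Cn^{-\alpha}$ [17, Chapter III]. The empirical covariance is a Lipschitz function of the category frequencies, so $\mathrm E|\hat V-V|\le CT^{-1/2}$. Finally, $V\mapsto V^{-1/2}$ is Lipschitz on $\{V\succeq I/L\}$. Together with (3), these facts give the last claim. □

For $\xi=(z,\delta,U)$, put
$$G=zI-U'\bar h(\omega)U,\qquad \eta(\omega;\xi)=\{Q_\delta(\hat G)-Q_\delta(G)\}/\hat\Pi .$$
For a function $\varphi$ with $\|\varphi\|=1$ and a measurable function $\xi(\cdot)$, put
$$H(\varphi,\xi)=\int_0^1\varphi(\omega)\,\eta(\omega;\xi(\omega))\,d\omega .$$

**Lemma 2.** *(i) For every $\omega$, $\mathrm E\sup_\xi\eta(\omega;\xi)^2\le C\sigma^2$.*

*(ii) For nonrandom $\varphi$ and $\xi(\cdot)$, $\mathrm EH(\varphi,\xi)^2\le C/T$.*

*(iii) Let the series have profile $F$. With probability at least $1-C/M$, simultaneously for all $\tilde F$ with $\|\lambda-\tilde\lambda\|\ge\rho$,*
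$$W(F,\tilde F)\ge cM\mu+H(\Delta/\|\Delta\|,\xi),$$
*where $\xi(\cdot)$ is as in the definition of $W$.*

*Proof.* Let $s_1\ge\dots\ge s_q$ be the singular values of $G$, and put $\Pi=\prod_{j<q}(s_j+\delta+\sigma)$. Weyl's inequality gives $|\hat s_j-s_j|\le|\mathcal E_{q+j}|$, so
$$\Pi/\hat\Pi\le\prod_{j<q}(1+|\mathcal E_{q+j}|/\sigma).$$

Expand both determinants by rows. This writes $Q_\delta(\hat G)-Q_\delta(G)$ as a bounded number of terms, each associated with a nonempty set $\mathcal R\subseteq\{1,\dots,q\}$. Up to a constant, such a term is the product of one entry of $U'\mathcal E_rU$ for each $r\in\mathcal R$ and a minor of $G$ or $G+\delta I$ of order $q-|\mathcal R|$. The minor has absolute value at most
$$\prod_{j\le q-|\mathcal R|}(s_j+\delta)\le\Pi\,\sigma^{1-|\mathcal R|}.$$
Consequently $|\eta|\le C\sigma\prod_{r\le2q-1}(1+|\mathcal E_r|/\sigma)$ for all $\xi$. Conditional independence and Lemma 1 give (i).

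For (ii), take one term and one $r\in\mathcal R$. Its contribution to $H$ has the form $\int\operatorname{tr}B\mathcal E_r$, where $B$ does not involve pair $r$ and
$$|B|\le C|\varphi|\prod_{j\ne r}(1+|\mathcal E_j|/\sigma).$$
Condition on all other stretches and apply Lemma 1. The second moment is at most $CT^{-1}\mathrm E\int|B|^2\le C/T$.

For (iii), put $w=\sigma+\sum_{j<q}|\mathcal E_{q+j}|$. By Lemma 1 and Markov's inequality, with probability at least $1-C/M$,
$$\sup_\omega|\bar h-h|\le\kappa\rho/8\qquad\text{and}\qquad\|w\|\le M\sigma .$$
On this event, $|\bar h-h|\le\kappa\delta/4$ wherever $\Delta\ne0$. By (2), there are two cases.

- If $\Delta>0$, then $U'hU\preceq\lambda I$ gives $G\succeq\delta I$. Hence $\det G\ge2\kappa\det(G+\delta I)$.
- If $\Delta<0$, the range of $U$ contains $\gamma$, so $U'hU$ has top eigenvalue $\lambda$. The smallest eigenvalue of $G$ then lies in $[0,\kappa\delta/2]$. Hence $\det G\le(\kappa/2)\det(G+\delta I)$.

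In both cases $G\succeq0$, and
$$\frac{\Delta\,Q_\delta(G)}{\hat\Pi}\ge\frac\kappa2\,\delta^2\prod_{j<q}\frac{s_j+\delta}{s_j+\delta+w}\ge\frac\kappa2\,\frac{\delta^{q+1}}{(\delta+w)^{q-1}} .$$
Hölder's inequality gives
$$\int\delta^{q+1}(\delta+w)^{1-q}\ge\|\delta\|^{q+1}\|\delta+w\|^{1-q}.$$
Also $\|\delta\|\ge\rho/2$ and $\rho\le M\sigma$. Therefore
$$W-H\ge\frac\kappa2\,\frac{\|\delta\|^q}{(\|\delta\|+M\sigma)^{q-1}}\ge\frac{c\rho^q}{(M\sigma)^{q-1}}=cM\mu .\qquad\square$$

The remaining lemmas serve the lower bounds. For $m\ge1$, choose an orthonormal basis $v_1,\dots,v_q$ of $\operatorname{span}(e_1,e_{m+1},\dots,e_p)$ with $q^{-1/2}\sum_{j\le q}v_j=e_1$. These vectors all have the same retained coordinates $(q^{-1/2},0,\dots,0)$. Complete them to an orthonormal basis $v_1,\dots,v_p$. For $m=0$, use the basis chosen for $m=1$.

A standard Gaussian bound is used twice. If two centered Gaussian laws have covariances $\Sigma,\tilde\Sigma$ with eigenvalues in $[1/2,3/2]$, their Kullback–Leibler divergence is at most $C\|\Sigma-\tilde\Sigma\|_{\mathrm F}^2$.

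**Lemma 3.** *Let $d_1,\dots,d_p$ be smooth, even, $1$-periodic functions with integral zero, whose derivatives of orders $0,\dots,\alpha$ are bounded by a sufficiently small constant. Then some law in $\mathcal P$ has $h=I+\sum_jd_jv_jv_j'$.*

*Proof.* Under the uniform law on the categories, the codings $\chi_j=v_j'V^{-1/2}(Y-\mathrm EY)$ are centered and orthonormal. In particular, $|\chi_j|\le\sqrt S$. Put $\tau=\pi S^4/2$, and let $\hat d_j(u)$ be the Fourier coefficients of $d_j$.

Let $(Z_{t,j})_t$, for $j\le p$, be independent standard Gaussian sequences with autocorrelations $r_j(u)=\sin(\tau\hat d_j(u))$ for $u\ne0$. Writing $\dot d_j$ for the derivative, we have
$$\sum_{u\ne0}|r_j(u)|\le C\|\dot d_j\|\le1/2.$$
So these sequences exist, and their covariance matrices have eigenvalues in $[1/2,3/2]$. Given $Z$, draw the $X_t$ independently with
$$P(X_t=c_i\mid Z)=S^{-1}\Big\{1+S^{-2}\sum_j\operatorname{sgn}(Z_{t,j})\chi_j(c_i)\Big\}. \tag{5}$$
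The marginal law is uniform, and $\mathrm E(\chi_j(X_t)\mid Z)=S^{-2}\operatorname{sgn}Z_{t,j}$. By the arcsine law, $\chi_j(X_t)$ has autocovariance $\tau^{-1}\arcsin r_j(u)=\hat d_j(u)$ at lag $u\ne0$. Different codings are uncorrelated at all lags. This gives the formula for $h$ and Assumption 2.

To bound $\beta(u)$, compare any finite section of $((Z_t)_{t\le0},(Z_t)_{t\ge u})$ with the version whose two halves are independent. The divergence is at most $C\sum_j\sum_{i\ge u}i\,r_j(i)^2\le C/u$. Pinsker's inequality gives $\beta(u)\le Cu^{-1/2}$ for $Z$, and hence for $X$.

Now consider a joint cumulant of a fixed order. Take its distinct time points as the vertices of a complete graph, and let $r_e\in\mathbb R^p$ collect the correlations along edge $e$. The cumulant is a function $\mathcal K(r)$. It is a polynomial in Gaussian expectations of bounded functions, so its derivatives are bounded on the set where all off-diagonal absolute row sums are at most $1/2$. Inclusion–exclusion over edge sets gives
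$$\mathcal K(r)=\sum_{\mathcal G}\ \sum_{\mathcal H\subseteq\mathcal G}(-1)^{|\mathcal G\setminus\mathcal H|}\,\mathcal K(r\mathbf 1_{\mathcal H}).$$
The inner sum is a mixed difference, so it is bounded by $C\prod_{e\in\mathcal G}|r_e|$, with $C$ depending also on the order. It vanishes unless $\mathcal G$ connects all vertices, because joint cumulants of independent groups are zero. Bound each remaining product by the product over a spanning tree, and sum over all times but one. The result is bounded in terms of $S$ and the order. This proves Assumption 1. □

**Block spectra.** Fix a smooth function $\Phi\le1$ that is positive on $(0,1)$ and zero elsewhere. Let $A=an^{-\alpha}$, where $a>0$ is a small constant. Divide $[0,1/2]$ into $n$ equal blocks, each made of three equal cells. Give each block a parameter $x\in[-p,p]^p$. On the three cells of that block, let $d=(d_1,\dots,d_p)$ equal $A\Phi$, with its argument rescaled to the cell, multiplied respectively by
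$$x,\qquad(2p,\,-2p-x_2,\,-x_3,\dots,-x_p),\qquad(-2p-x_1,\,2p,\,0,\dots,0).$$
Extend $d$ evenly and periodically. The three vectors sum to zero, and the derivatives of $d$ up to order $\alpha$ are at most $Ca$. Hence Lemma 3 applies.

On the second and third cells, the envelope and scaling do not depend on $x$. On the first cell, the envelope is $1+A\Phi\max_jx_j$, and the scaling is $\pm v_j$ for the maximizing $j$.

Any two such envelopes lie in $[1/2,2]$ and agree on a set of measure $2/3$. Restricting the norm in the definition of $D$ to that set gives $\big|\,1/\|\lambda^{(1)}\|-1/\|\lambda^{(2)}\|\,\big|\le C\sqrt{D/T}$. The triangle inequality then gives
$$D\ge cT\|\lambda^{(1)}-\lambda^{(2)}\|^2. \tag{6}$$

**Lemma 4.** *Consider independent variables with laws $\mathcal N(0,1+\tau d_j(l/T))$, for $j\le p$ and $0\le l<T$. There is a Markov kernel, not depending on $d$, that maps them to a law within divergence $Ca^2/n$ of the law of $X_1,\dots,X_T$, for every block spectrum.*

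*Proof.* The real discrete Fourier transform maps the $j$th family to a Gaussian vector with circulant covariance. Its entry at lag $u$ is $\mathbf 1\{u=0\}+\tau\sum_{i\in\mathbb Z}\hat d_j(u+iT)$. Compare this with the covariance of $(Z_{t,j})_{t\le T}$ in squared Frobenius norm. There are three contributions.

- Replacing the sine by its argument contributes at most $CT\sum_u\hat d_j(u)^6\le CT\|d_j\|^6$.
- For $0\le u<T$, the alias $i=-1$ occurs in at most $2(T-u)$ entries. These aliases contribute at most $C\sum_{u\ge1}u\,\hat d_j(u)^2\le C\|d_j\|\|\dot d_j\|$.
- The other aliases have $|u+iT|\ge|i|T/2$. By Cauchy–Schwarz, they contribute at most $C\|\dot d_j\|^2/T$.

Since $\|d_j\|\le CA$ and $\|\dot d_j\|\le CAn$, the total is at most $Ca^2/n$ by (3). Apply the Gaussian bound and then the kernel (5). □

The independent variables in Lemma 4 will be called the *Gaussian model*.

**Two curves of parameters.** Let $o\in\mathbb R^p$ be either
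$$(0,-1,\dots,-(p-1))\qquad\text{or}\qquad(0,0,-1,\dots,-(p-2)),$$
and put $R(z)=\prod_{j\le q}(z-o_j)$. Define $x_1(y)=y$, let $x_2(y),\dots,x_q(y)$ be the other roots of $R(z)=R(y)$, and let $x_j(y)=o_j$ for $j>q$. Call the two resulting curves *regular* and *crossing*, respectively.

At $y=0$, the polynomial $(R(z)-R(y))/(z-y)$ has the simple roots $o_2,\dots,o_q$. So for some $y_0>0$, the curve $x(y)$ is holomorphic near $\{|y|\le2y_0\}$, is real for real $y$, and satisfies $|x_j(y)-o_j|\le1/4$. On the crossing curve, $x_2(y)=-y+O(y^2)$ if $q\ge2$, and $x_2\equiv0$ if $q=1$. After decreasing $y_0$, the following hold for real $|y|\le y_0$.

- On the regular curve, the unique largest coordinate is $x_1=y$.
- On the crossing curve, the same is true for $y>0$. For $y<0$, the unique largest coordinate is $x_2\ge0$.

Let $\varpi$ be a uniformly random permutation of the first $q$ coordinates. By the choice of $v_1,\dots,v_q$, the block parameters $\varpi x(y)$ and $x(y)$ give the same profile. Moreover,
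$$\mathrm E_\varpi\mathcal Q(\varpi x(y))\ \text{ is constant in $y$ for every polynomial $\mathcal Q$ of degree less than } q. \tag{7}$$
Indeed, the average is symmetric in $x_1,\dots,x_q$ and has degree less than $q$. It is therefore a polynomial in their first $q-1$ elementary symmetric functions. These are constant because $\prod_{j\le q}(z-x_j(y))=R(z)-R(y)$.

In the Gaussian model, let $\mathsf p_x$ be the joint density of the variables belonging to one block and its mirror image. Put $\bar{\mathsf p}_y=\mathrm E_\varpi\mathsf p_{\varpi x(y)}$. The Gaussian formula extends these functions holomorphically to complex parameters, and they still integrate to one. Put $\theta=TA^2/n$, which is at most $a^2$ by (3).

**Lemma 5.** *For either curve, for small $a$, and for all complex $|y|\le2y_0$,*
$$\int\frac{|\bar{\mathsf p}_y|^2}{\bar{\mathsf p}_0}=1+\int\frac{|\bar{\mathsf p}_y-\bar{\mathsf p}_0|^2}{\bar{\mathsf p}_0}\le1+C\theta^q .$$

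*Proof.* The equality holds because $\int\bar{\mathsf p}_y=1$. Fix a complex $x$ with $\max_j|x_j-o_j|\le2p$, and put $\Lambda(\zeta)=\mathsf p_{o+\zeta(x-o)}/\mathsf p_o$. The block has at most $CT/n$ variables. Relative to their values at $o$, the variances are $1+u_l$ with $|u_l|\le CA|\zeta|$. For $|\zeta|\le c\theta^{-1/2}$ we thus have $\sum_l|u_l|^2\le1/2$, and Gaussian integration gives
$$\int|\Lambda(\zeta)|^2\,\mathsf p_o=\prod_l(1-|u_l|^2)^{-1/2}\le2 .$$
By Cauchy's formula and Minkowski's inequality, the $j$th Taylor coefficient of $\Lambda$ has norm at most $2(C\theta)^{j/2}$ in $L_2(\mathsf p_o)$. That coefficient is a homogeneous polynomial of degree $j$ in $x-o$.

Hence $\mathsf p_x/\mathsf p_o$ is a polynomial in $x$ of degree less than $q$, plus a remainder of norm at most $C\theta^{q/2}$. By (7), the polynomial part cancels in $\bar{\mathsf p}_y-\bar{\mathsf p}_0$. The inequality $\bar{\mathsf p}_0\ge\mathsf p_o/q!$ completes the proof. □

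### A.2 Proof of Theorem 1

*Proof.* (a) Take $n=\lceil n_0\rceil$. If $D\ge M^2\psi_T$, then (1) gives $\|\lambda^{(1)}-\lambda^{(2)}\|\ge\rho$. Apply Lemma 2(iii), and bound $H$ using Lemma 2(ii), Chebyshev's inequality and (4). Including the failure of the coupling, the error probability under either profile is at most $C/M+CT^{-1/2}$. Now choose $M$ large.

(b) Take $n=\lceil n_0\rceil$ and the regular curve. Draw an independent permutation $\varpi$ for each block. Give that block the parameter $\varpi x(0)$ in the first cluster and $\varpi x(y_0)$ in the second. The two profiles do not depend on the permutations. For each draw, the two laws have identical scalings. The envelopes differ by $Ay_0\Phi$ on every first cell, so (6) gives $D\ge ca^2\psi_T$.

In the Gaussian model, both mixtures are products over blocks. Since $n\theta^q\le a^{2q}$, Lemma 5 bounds their $\chi^2$ divergence by
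$$(1+C\theta^q)^n-1\le Ca^2.$$
By Lemma 4 and Pinsker's inequality, the two mixtures of categorical laws are within $Ca$ in total variation. The sum of the two error probabilities, averaged over the permutations, is therefore at least $1-Ca$. Some draw attains this value. Now choose $a$ small. □

### A.3 Proof of Theorem 2

*Proof.* (a) Take $n=\lceil\min(n_0,n_1)\rceil$, and suppose $D\ge4M^2(\psi_T+\psi_{N,T})$. By (1), $\|\lambda^{(1)}-\lambda^{(2)}\|\ge2\rho$. Couple the series independently to ideal versions, and for those versions put
$$\Xi=\sup_{\varphi,\,\xi(\cdot)}\ \sum_{i=1}^N|H_i(\varphi,\xi)| .$$
The sample space is finite, so this supremum is measurable. Let $\epsilon_1,\dots,\epsilon_N$ be independent random signs. Lemma 2(ii), symmetrization, the contraction principle [9, Theorem 4.12] and Cauchy–Schwarz give
$$\mathrm E\,\Xi\le\frac{CN}{\sqrt T}+C\Big(\int_0^1\mathrm E\sup_\xi\Big|\sum_i\epsilon_i\eta_i(\omega;\xi)\Big|^2d\omega\Big)^{1/2}.$$

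At a fixed frequency, $\eta_i$ is one fixed semialgebraic function of $\xi$ and of the finite-dimensional vector $(\sigma,\bar h_i,\hat h_{i,1},\dots,\hat h_{i,2q-1})$. The functions indexed by $\xi$ thus form a VC-subgraph class whose index is bounded in terms of $S$ [12]. For such a class, the uniform entropy bound and chaining [14, Theorem 2.6.7 and Corollary 2.2.5] give, conditionally on the data,
$$\mathrm E_\epsilon\sup_\xi\Big|\sum_i\epsilon_i\eta_i\Big|^2\le C\sum_i\sup_\xi\eta_i^2 .$$
Lemma 2(i) and (4) now yield
$$\mathrm E\,\Xi\le C(NT^{-1/2}+\sigma\sqrt N)\le CN\mu .$$

Call a series *good* if its coupling succeeds and the event of Lemma 2(iii) occurs. By Markov's inequality, with probability at least $1-C(M^{-1}+T^{-1/2})/\epsilon_0$, all but at most $\epsilon_0N$ series are good and $\Xi<cM\mu\epsilon_0N$. Here $c$ is the constant in Lemma 2(iii). On this event the good members of each cluster support its true profile, so the algorithm finds sets $\mathcal A_1,\mathcal A_2$.

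Suppose $\mathcal A_j$ supports $F$ and contains at least $\epsilon_0N$ good members of cluster $k$. Then $\|\lambda-\lambda^{(k)}\|<\rho$. Otherwise the sums of $W_i(F,F^{(k)})$ and of $W_i(F^{(k)},F)$ over those members would both be positive, contradicting antisymmetry. Hence neither set contains $\epsilon_0N$ good members of each cluster.

Take $\epsilon_0\le1/20$. Each cluster then has at least $(1/5-2\epsilon_0)N\ge2\epsilon_0N$ good members in $\mathcal A_1\cup\mathcal A_2$. After renaming the sets, cluster $k$ has at least $\epsilon_0N$ good members in $\mathcal A_k$ and fewer than $\epsilon_0N$ in the other set. Counting also the series that are not good or lie in neither set gives $\operatorname{err}\le4\epsilon_0$. Choose $\epsilon_0$ small and then $M$ large.

(b) It suffices to treat the two terms separately. Split the series into groups $I_1,I_2,I_3$, each of size at least $\lfloor N/3\rfloor\ge N/5$, with $|I_3|=\lfloor N/3\rfloor$. Note that $\operatorname{err}$ satisfies the triangle inequality.

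*The term $\psi_T$.* Use the two mixtures from Section A.2, with $a$ so small that their total variation distance is at most $1/5$. Give $I_1$ label 1, give $I_2$ label 2, and give $I_3$ independent uniform labels. Draw the permutations independently for each series. Any estimate of a label in $I_3$ is then wrong with probability at least $2/5$.

Between labelings of this form, $\operatorname{err}$ is the normalized Hamming distance. Replacing $\hat g$ by the nearest such labeling at most doubles its loss. Hence the average risk is at least $\frac12\cdot\frac15\cdot\frac25=\frac1{25}$.

*The term $\psi_{N,T}/\log^4T$.* We may assume $n_1\le n_0$, since otherwise the first term is larger. This is equivalent to $N\le n_0$, and it implies $N\le n_1$. Take $n=2\lceil n_1\rceil$, so that $N\le n$ and $N\theta^q\le a^{2q}$.

We use the following result of [7], in the form stated in [2, Section 6.2.3]. For every integer $J\ge1$ and every $b>0$, there are probability measures on $[-b,0]$ and on $[-b,0]\cup\{b/(4J^2)\}$ whose first $J$ moments agree, the second giving mass at least $1/2$ to $b/(4J^2)$.

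Take $J=\lceil\log_2T\rceil$ and $b=y_0/2$. Reflect both measures and shift them by $y_1=y_0/(16J^2)$. This gives measures $\nu_0$ on $(0,y_0]$ and $\nu_1$ on $(0,y_0]\cup\{-y_1\}$ with the same first $J$ moments and with $\nu_1\{-y_1\}\ge1/2$.

Each block receives one level $y$, shared by all series and independent across blocks. Each series uses the parameter $\varpi x(y)$ there, with permutations independent across series and blocks. Members of $I_1$ use the crossing curve in odd blocks, and members of $I_2$ use it in even blocks. In all other cases the regular curve is used. Define two priors.

- Under the first prior, $y\sim\nu_1$ in odd blocks and $y\sim\nu_0$ in even blocks.
- Under the second prior, $y\sim\nu_0$ in odd blocks and $y\sim\nu_1$ in even blocks.

The two curves give the same profile when $y>0$. Under the first prior, the clusters are therefore $I_1$ and $I_2\cup I_3$. Under the second, they are $I_2$ and $I_1\cup I_3$. In either case, the envelopes differ by at least $Ay_1\Phi$ on the first cell of each block with $y=-y_1$. By Hoeffding's inequality, there are at least $n/8$ such blocks with probability at least $1-e^{-n/16}$. On that event, (6) gives
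$$D\ge cTA^2y_1^2\ge ca^2\psi_{N,T}/\log^4T .$$

It remains to compare the two mixtures. In the Gaussian model, let $\Lambda_N(y)$ be the joint density of one block of all $N$ series at level $y$, divided by its value at $y=0$. By Lemma 5, its squared $L_2$ norm under the law at $y=0$ is at most $\exp(CN\theta^q)\le4$ for complex $|y|\le2y_0$. Its $j$th Taylor coefficient therefore has norm at most $2(2y_0)^{-j}$.

Terms of degree at most $J$ have equal integrals under $\nu_0$ and $\nu_1$. The two mixtures for this block are thus within $C2^{-J}$ in total variation. Sum over the blocks, and apply Lemma 4 to the $N\le n$ series. The two mixtures of categorical laws are then within
$$t=Cn/T+Ca$$
in total variation.

The two partitions are at distance $|I_3|/N\ge1/5$. Hence any procedure has average risk at least $(1-t)/10$ under one of the priors. Discarding the draws with insufficient separation costs at most $e^{-n/16}$. For small $a$ and large $T$, what remains exceeds $1/25$. □

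## REFERENCES

[1] Birgé, L. (2006). Model selection via testing: An alternative to (penalized) maximum likelihood estimators. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques* **42** 273–325.

[2] Blanchard, G., Carpentier, A. and Gutzeit, M. (2018). Minimax Euclidean separation rates for testing convex hypotheses in $\mathbb R^d$. *Electronic Journal of Statistics* **12** 3713–3735.

[3] Borwein, P. and Ingalls, C. (1994). The Prouhet–Tarry–Escott problem revisited. *L'Enseignement Mathématique* **40** 3–27.

[4] Bruce, S. A. (2023). Adaptive clustering and feature selection for categorical time series using interpretable frequency-domain features. *Statistics and Its Interface* **16** 319–335.

[5] Golubev, G. K., Nussbaum, M. and Zhou, H. H. (2010). Asymptotic equivalence of spectral density estimation and Gaussian white noise. *Annals of Statistics* **38** 181–214.

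[6] Han, Y., Jiao, J. and Mukherjee, R. (2020). On estimation of $L_r$-norms in Gaussian white noise models. *Probability Theory and Related Fields* **177** 1243–1294.

[7] Juditsky, A. and Nemirovski, A. (2002). On nonparametric tests of positivity/monotonicity/convexity. *Annals of Statistics* **30** 498–527.

[8] Khalifa, O. (2026). Consistency of optimal matching-based clustering for mixtures of Markov chains. arXiv:2609.21985.

[9] Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

[10] Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields* **113** 221–253.

[11] Li, Z., Bruce, S. A. and Cai, T. (2021). Classification of categorical time series using the spectral envelope and optimal scalings. arXiv:2102.02794.

[12] Stengle, G. and Yukich, J. E. (1989). Some new Vapnik–Chervonenkis classes. *Annals of Statistics* **17** 1441–1446.

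[13] Stoffer, D. S., Tyler, D. E. and McDougall, A. J. (1993). Spectral analysis for categorical time series: Scaling and the spectral envelope. *Biometrika* **80** 611–622.

[14] van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

[15] Van Vleck, J. H. and Middleton, D. (1966). The spectrum of clipped noise. *Proceedings of the IEEE* **54** 2–19.

[16] Witten, D. M. and Tibshirani, R. (2010). A framework for feature selection in clustering. *Journal of the American Statistical Association* **105** 713–726.

[17] Zygmund, A. (2002). *Trigonometric Series*, 3rd ed. Cambridge University Press.
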